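# Horizon-Free Approximation for Non-Martingale Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markovian bandit problem with multiple plays, each of $n$ arms is a known Markov decision process with arbitrary nonnegative rewards. In each of $B$ rounds we may pull $k$ arms, and the others stay where they are. The standard LP relaxation asks only that $k$ arms be pulled per round on average. How much of its value can a real policy collect?

For $k=1$ the answer is a constant fraction. For a fixed horizon the fraction tends to one as $k$ grows, but the known bounds deteriorate with $B$. Without a martingale assumption, one missed pull can cost an arm its whole reward, and a long horizon offers many chances to miss one. Must the loss depend on the horizon?

We show that it need not. We give a polynomial-time policy that collects a $1-O(1/\sqrt k)$ fraction of the LP value, with a constant independent of the horizon, the number of arms, their state spaces and their rewards. This rate is optimal. The policy makes each individual pull of the LP solution, no later than planned, with probability $1-O(1/\sqrt k)$. We also show that the theorem fails as soon as arms have release dates: the gap is then unbounded for every fixed $k$.

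## 1 Introduction

Many stochastic control problems consist of independent processes that share one resource. A clinic can treat $k$ patients a day, a web page has $k$ slots, and a cluster can advance $k$ experiments at a time. The joint state space is exponentially large. The usual remedy, going back to Whittle [Whi88], is to enforce the shared constraint only in expectation. This gives a small linear program that prescribes a separate policy for each process. The difficulty is to run these policies together.

Gupta, Krishnaswamy, Molinaro and Ravi [GKMR11] showed how to do so for $k=1$ with no assumption on the rewards, and Ma [Ma18] improved their constant. In this generality an arm may pay only after a long sequence of pulls, which must all fit before the horizon. A policy that makes almost all of those pulls may earn nothing.

For larger $k$ one expects fluctuations to average out. In any one round, the number of arms asking to be pulled exceeds $k$ by $O(\sqrt k)$ in expectation, which suggests a relative loss of $1/\sqrt k$. But an arm may need to get through every round. The direct argument discards a few arms and takes a union bound over rounds, and it loses $O(\sqrt{\log(kB)/k})$. This says nothing about a system of fixed capacity that runs for a long time. We ask whether all the rounds together cost more than one round does.

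### 1.1 Results

Up to a constant, they do not. Let $\mathsf{LPOpt}$ be the value of the time-indexed relaxation, and $\mathsf{Opt}\le\mathsf{LPOpt}$ the value of the best adaptive policy.

**Theorem 1.1.** *There is an absolute constant $c$ such that, for every Markovian bandit with $k$ plays per round, a randomized polynomial-time policy has expected reward at least*
$$\max\Big\{\frac18,\ 1-\frac{c}{\sqrt k}\Big\}\cdot\mathsf{LPOpt}.$$
*The policy never exceeds $k$ plays per round or $B$ rounds. Conversely, there are instances with $\mathsf{Opt}\le(1-\Omega(1/\sqrt k))\,\mathsf{LPOpt}$.*

The arms may all be different and may have several actions. Rewards may decrease with time in any way, so discounting and deadlines are included. To our knowledge, no ratio tending to one uniformly in the horizon was known, even for Bayesian bandits.

The theorem uses the fact that all arms are available from the start, and this is necessary.

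**Theorem 1.2.** *Fix $k\ge1$. If arms have release dates, there are instances with arbitrarily large $B$ and $\mathsf{Opt}\le O((\log\log B)^{-1/k})\cdot\mathsf{LPOpt}$.*

Thus even the constant gap of [GKMR11] does not survive release dates. A restless arm can count down to its own release, so no horizon-free ratio holds for restless bandits either.

| Plays | Setting | Fraction of $\mathsf{LPOpt}$ | Source |
|---|---|---|---|
| $1$ | arbitrary rewards | $1/48$, then $4/27$ | [GKMR11], [Ma18] |
| $k$ | Bayesian arms | a constant | [FM11], [GM13] |
| $k$ | arbitrary rewards | $1-O(\sqrt{\log(kB)/k})$ | union bound |
| $k$ | arbitrary rewards | $1-\Theta(1/\sqrt k)$ | Theorem 1.1 |
| $k$ | release dates | tends to $0$ as $B\to\infty$ | Theorem 1.2 |

*Table 1: Guarantees relative to the LP.*

### 1.2 Why Earlier Roundings Lose More, and Our Techniques

The roundings of [GKMR11, Ma18] make room by giving up a constant fraction of the LP solution. We can give up only an $O(1/\sqrt k)$ fraction. So close to capacity, the planned load may be excessive with constant probability at each of the $\log B$ time scales. We must remove the excess while exposing each pull to only a bounded total risk.

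The *slack* of a planned pull is the number of earlier rounds in which its arm is planned to be idle. A pull with slack $s$ should be at risk only at times comparable to $s$. A much earlier delay can be made up. At much later times its arm is running almost continuously and should be left alone. The second observation is the idea behind the gap filling of [GKMR11]. Combined with earliest-deadline-first scheduling, it already gives a horizon-free loss of $O(\sqrt{\log k/k})$.

For the optimal rate we postpone a few pulls whenever we observe excess load. This takes three further ideas.

- **Two kinds of alarm.** An arm that runs almost continuously answers only for an excess among arms that became busy before it. That population can only shrink, so one maximal inequality covers the arm's whole lifetime. All other fluctuations are charged to arms that have slack at the current scale.
- **Hidden coins.** The scheduler works ahead, and a pull already made cannot be postponed. We therefore choose the arms to postpone only after an alarm is observed. They then hold only a proportional share of the work done ahead.
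- **Resets.** Alarms are computed from observed transitions, so one rare failure could deprive all later alarms of their data. Occasional periods of extra caution restore the system whatever happened before.

### 1.3 Roadmap

Section 2 turns the LP solution into a scheduling problem and proves the factor $1/8$. Section 3 describes the scheduler and the bound with an extra logarithm. Section 4 gives the full algorithm and Section 5 its analysis. The lower bounds are in Appendix A, and the maximal inequality is proved in Appendix B.

### 1.4 Related Work

Farias and Madan [FM11] and Guha and Munagala [GM13] give constant factors for Bayesian bandits with multiple plays, using decreasing returns or the martingale property. Guha [Guh26] studies budgeted selection under a supermartingale condition.

The asymptotic exactness of Whittle's relaxation has been studied since Weber and Weiss [WW90]. See [HF17, BS20, GGY21] for finite horizons and [GA24] for average rewards. These papers treat the more general restless model. Their finite-horizon errors are additive, with constants that depend on the horizon and on the size of the rewards.

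The rates $\sqrt{\log k/k}$ and $1/\sqrt k$ are familiar from $k$-unit prophet inequalities, where they are due to Hajiaghayi, Kleinberg and Sandholm [HKS07] and to Alaei [Ala14]. There each request needs one acceptance, whereas an arm may need $B$. Deadline-based list scheduling of unit jobs with precedence constraints is classical [BGJ77]. Our resets are placed by the shifting technique [HM85].

## 2 Bandits with Multiple Plays

### 2.1 Problem Definitions and Notation

Arm $i$ is a finite Markov decision process with a given start state. Different arms have disjoint states and independent transitions. Pulling an arm in state $u$ with action $\alpha$ in round $t$ earns $r_{u,\alpha}(t)\ge0$, which is nonincreasing in $t$. The arm then moves to state $v$ with probability $P^\alpha_{uv}$. In each round $t=1,\dots,B$, a policy pulls at most $k\le n$ distinct arms and observes their transitions. The other arms do not move.

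As for the bandit results of [GKMR11, Ma18], polynomial time means polynomial in $B$ and in the description of the arms.

### 2.2 LP Relaxation

Let $o_{u,t}$ be the probability that state $u$ is occupied at the start of round $t$. Let $z_{u,\alpha,t}\ge0$ be the probability that it is then pulled with action $\alpha$. We set $o_{u,1}=1$ for start states and $o_{u,1}=0$ otherwise.

$$
\begin{aligned}
\max\quad&\textstyle\sum_{u,\alpha,t} r_{u,\alpha}(t)\,z_{u,\alpha,t}\\
&\textstyle\sum_\alpha z_{u,\alpha,t}\le o_{u,t}&&\forall u,t\\
&\textstyle o_{v,t+1}=o_{v,t}-\sum_\alpha z_{v,\alpha,t}+\sum_{u,\alpha}z_{u,\alpha,t}P^\alpha_{uv}&&\forall v,t\\
&\textstyle\sum_{u,\alpha}z_{u,\alpha,t}\le k&&\forall t
\end{aligned}
$$

The marginals of any policy are feasible, so $\mathsf{LPOpt}\ge\mathsf{Opt}$.

### 2.3 From the LP to Chains of Jobs

An optimal solution gives each arm its own policy: in state $u$ and round $t$, take action $\alpha$ with probability $z_{u,\alpha,t}/o_{u,t}$, and otherwise idle. A random run of this policy is the *plan* of the arm. Plans are independent, and their total expected reward is $\mathsf{LPOpt}$.

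We call the $h$-th pull of a plan a *job* of *depth* $h$. Its planned round $d$ is its *deadline*, and $s=d-h$ is its *slack*. Along a plan, deadlines strictly increase and slacks never decrease. Let $h_i(x)$ be the number of jobs of arm $i$ with deadline at most $x$. The expected number of jobs with any given deadline is at most $k$.

Our policies execute the jobs of each arm in order, with the planned actions, but possibly in other rounds. Transition probabilities do not depend on the round, so we identify the real transitions with those of the plan. Idling does not change the state, so after each pull we can toss the plan's coins forward to its next pull. Hence **we always know each arm's next job and its deadline**, or know that the arm is finished. A job executed by its deadline is *on time*, and earns at least its planned reward.

**Theorem 2.1.** *There is a polynomial-time policy such that, conditioned on the plan of any one arm, each job of that plan is on time with probability $1-O(1/\sqrt k)$.*

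For small $k$ we use a simpler policy.

**Lemma 2.2.** *The same statement holds with probability $1/8$, for every $k\ge 1$.*

**Proof.** Keep each arm independently with probability $1/4$. In each round, pull the $k$ unfinished kept arms whose next jobs have least slack, or all of them if there are fewer.

Suppose arm $i$ is kept and one of its jobs, of slack $s$, is late. Then $i$ was passed over in $s+1$ rounds, in each of which $k$ other arms executed jobs of slack at most $s$. If arm $j$ has $W_j$ such jobs, this gives
$$\sum_{j\ne i\text{ kept}}\min\{W_j,s+1\}\ge k(s+1).$$
But $\min\{W_j,s+1\}\le h_j(2s+1)$, so the sum has expectation at most $k(2s+1)/4$. By Markov's inequality, the job is late with probability at most $1/2$ given that $i$ is kept. ∎

By linearity of expectation, these two statements give the positive part of Theorem 1.1. From now on $k$ exceeds a suitable absolute constant, since otherwise Theorem 2.1 is trivial.

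## 3 A Horizon-Free Bound with an Extra Logarithm

We describe the scheduler in the generality needed later. Each arm is labelled *core* or *reserve*. Each job has an integer *due date*, initially its deadline. A job of a reserve arm may be *postponed*, which raises its due date. Core jobs are never postponed.

There are $k-1$ regular servers and one spare server. Put $\theta=1+1/k$. For the analysis, we let the scheduler run past round $B$ until all jobs are executed.

> **Algorithm Dispatch.** Set $f\leftarrow0$. In round $t$:
>
> 1. Apply any postponements.
> 2. An arm holding a regular server keeps it if it has a next job due by $\max\{f,\theta t\}$. Otherwise it gives the server up.
> 3. While a regular server is free and some unfinished arm has none, give the server to such an arm whose next job has the earliest due date $D$, and set $f\leftarrow\max\{f,D\}$.
> 4. Pull the arms holding regular servers. The other unfinished arms are said to **wait**.
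> 5. Among the waiting core arms, take one whose next deadline is earliest. If that deadline is less than $t$, pull the arm with the spare server.

The term $\theta t$ performs gap filling: an arm with very little slack keeps its server. The spare server is needed only for the resets.

Let $N^*(x)$ be the number of jobs whose due date, when they are executed, is at most $x$. Call a positive integer $t$ *clear* if $N^*(\theta t)<(k-1)t$.

**Lemma 3.1.** *If $t$ is clear, then no arm whose next job is due by $t$ waits in a round $t'\ge t$.*

**Proof.** After Step 3, the next job of every waiting arm is due no earlier than $f$. Indeed, an arm that gives up its server has its next job due after $f$, Step 3 takes the earliest due dates, and Steps 1 and 5 only raise the next due date of a waiting arm.

Suppose such an arm waits in round $t'$. Then $f\le t$ up to that round. Also, at least $k$ arms are unfinished, so no regular server has yet been idle. In rounds $1,\dots,t$, these servers therefore executed $(k-1)t$ jobs, all due by $\theta t$. So $t$ is not clear. ∎

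The next lemma says that a job depends only on a bounded range of scales.

**Lemma 3.2.** *Let $J$ be a job with depth $h$, deadline $d$ and slack $s$. Let $0\le\sigma\le U$ be integers with $U\ge\min\{d,(k+1)(s+\sigma+1)\}$. Suppose that*

- *neither $J$ nor an earlier job of its arm is ever postponed to a date after $\sigma$, and*
- *every positive integer in $[\sigma,U]$ is clear.*

*Then $J$ is executed by round $\max\{d,h+\sigma\}$.*

**Proof.** Consider the rounds up to the execution of $J$. If the arm waits in none of them after round $\sigma$, then $J$ is executed by round $h+\sigma$. Otherwise, take the last maximal run of rounds after $\sigma$ in which it waits. Let $t_0$ be the first round of this run. Let $J_0$ be the arm's next job in that round, with depth $h_0\le t_0$ and deadline $d_0\le d$.

By Lemma 3.1, $J_0$ is not due by $\sigma$ in round $t_0$. Hence $d_0>\sigma$, and $J_0$ is never postponed. We claim that $d_0\le U$. If $t_0=\sigma+1$, then $d_0\le h_0+s\le s+\sigma+1$. Otherwise the arm gave up a server in round $t_0$, so $d_0>\theta h_0$. Then $h_0/k<d_0-h_0\le s$, and so $d_0<(k+1)s$. The claim follows.

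Thus $d_0$ is clear. The spare server does not touch $J_0$ in rounds up to $d_0$, so by Lemma 3.1 the run ends with $J_0$ receiving a regular server by round $d_0$. The arm does not wait again, and $J$ is executed by round $d_0+h-h_0\le d$. ∎

**Corollary 3.3.** *Theorem 2.1 holds with probability $1-O(\sqrt{\log k/k})$.*

**Proof.** Keep each arm with probability $1-\varepsilon$, where $\varepsilon$ is a large multiple of $\sqrt{\log k/k}$. Label all kept arms core and run Dispatch.

For a job of slack $s$, use Lemma 3.2 with $\sigma=s$ and $U=(k+1)(2s+1)$. There are $O(k\log k)$ integers $x$ such that each positive $t\in[s,U]$ has one of them in $[\lfloor\theta t\rfloor,\theta^2t]$. Since $(k-3)\theta^2<k-1$, it suffices that $N^*(x)\le(k-3)x$ for these $x$. Given the plan of the job's arm, $N^*(x)/x$ is a sum of independent variables in $[0,1]$ with mean at most $(1-\varepsilon)k+1$. By the Chernoff bound, each inequality fails with probability at most $k^{-2}$. ∎

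## 4 The Rounding Algorithm

Let $C$ be an absolute constant, fixed at the end of the proof of Lemma 5.6. Set
$$\kappa=k-C\sqrt k,\qquad \beta=k^{-1/4},\qquad Q=\Big\lfloor\frac{\log_2k}{200}\Big\rfloor .$$
For *levels* $q=0,\dots,Q+1$, set
$$p_q=\frac{4^q}{\sqrt k},\qquad M_q=8^q,\qquad \pi_q=\frac{34\,p_q}{\beta}.$$
An alarm of level $q$ will postpone a $\Theta(p_q)$ fraction of the jobs it concerns, by a factor $M_q$. We will use
$$\sum_{q\ge1}\frac{p_qk}{M_q}\le\sqrt k,\qquad \pi_Q\le34k^{-0.24}.\tag{1}$$
The parameters may be replaced by nearby rationals.

### 4.1 Phase I: Sampling the Arms and the Epochs

Keep each arm independently with probability $\kappa/k$, and give the others empty plans. Add independent dummy arms, each with at most one job, so that the expected number of jobs with deadline $w$ is *exactly* $\kappa$ for every $w\le k^2B$. Pulling a dummy means leaving a server unused. Label each arm reserve with probability $\beta$, and core otherwise, independently. Write $N(x)=\sum_ih_i(x)$, and $N_{\rm res}(x)$ for the same sum over reserve arms.

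Choose $\varphi$ uniformly from $\{1,\dots,k\}$. *Epoch* $e$ is the interval $(T_e,T_{e+1}]$, where $T_0=0$ and $T_1=1$. An epoch is *long* if $e\ge1$ and $e\equiv\varphi\pmod k$, and *short* otherwise. For $e\ge1$, put $T_{e+1}=k^{10}T_e$ if $e$ is long and $T_{e+1}=2T_e$ if it is short. The last epoch is cut off at $k^2B$. Until Section 5.3, $\varphi$ is fixed.

### 4.2 Phase II: Raising Alarms

In epoch $e\ge1$, arm $i$ is

- *dense* if $h_i(T_e)\ge T_e/2$;
- *$q$-tight*, for $q\ge1$, if $h_i(T_e)\ge(1-1/M_q)T_e$, and *$q$-loose* otherwise.

In epoch $0$, no arm is dense and every arm is $q$-loose.

A *spell* of an arm is a maximal run of consecutive epochs in which it is dense. During a spell that began in epoch $b$, arm $i$ has the *key* $(b,i)$. The keys of epoch $e$ are all pairs $(b,i)$ with $1\le b\le e$. They are ordered lexicographically, so older spells come first.

For a time $w$ in epoch $e$ and a set $A$ of keys, define these expectations over the plans and Phase I:

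- $\mu_e(A)$ is the expected number of dense arms with key in $A$.
- $L_A(w)$ is the expected number of these arms that have a job with deadline $w$.
- $V_q(w)$ is the expected number of $q$-loose arms that have a job with deadline $w$. We put $V_0(w)=0$.

Alarms depend on the core arms only. Let $F_e(A)$ be the number of dense core arms with key in $A$, minus its mean. We omit $A$ from $\mu_e$ and $F_e$ when it is the set of all keys. Let $Z(w)$ be the number of core jobs with deadline $w$, minus its mean. Define $Y(w)$ by
$$Z(w)=F_e+Y(w).$$
There is one kind of alarm for each term, at each level $q=1,\dots,Q+1$.

**Age alarms.** An interval $I$ of keys is *$q$-crowded* in epoch $e$ if
$$\mu_e(I)\le k/M_q\qquad\text{and}\qquad F_e(I)>\sqrt k/2^q .$$
Let $A_{e,q}$ be the set of keys that come at or after the last key of some $q$-crowded interval. It is a suffix of the keys of epoch $e$.

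**Load alarms.** The load alarm of level $q$ *rings* at time $w$ of epoch $e$ if $A_{e,q}\ne\emptyset$, or if $e$ is long and $q\le Q$, or if
$$\sum_{w'=T_e+1}^{w}\Big(Y(w')-p_{q-1}V_{q-1}(w')-\sqrt k\Big)^+>\frac{\sqrt k}{2^q}\max\{T_e,1\}.\tag{2}$$
Once it rings, it rings until the end of the epoch.

Level $Q+1$ is used only in the analysis.

### 4.3 Phase III: Postponing and Scheduling

Reserve arms own independent coins. A coin of level $q\in\{1,\dots,Q\}$ shows heads with probability $\pi_q$. Each coin has an *alarm time* and a *scope*, which is a set of jobs of its arm.

- **Age coins.** Consider a spell whose key lies in $A_{e,q}$ for some epoch $e$ of the spell, and take the first such $e$. The spell has one coin of level $q$, with alarm time $T_e+1$. Its scope is the arm's jobs with deadlines from that time to the end of the spell.
- **Load coins.** Consider an epoch in which the arm is $q$-loose and the load alarm of level $q$ rings. The epoch has one coin of level $q$, whose alarm time is the first time of ringing. Its scope is the arm's jobs with deadlines from that time to the end of the epoch.

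The coins that exist, and their scopes, are determined by the plans and the labels.

> **Algorithm MultiPlay.** Perform Phase I and run Dispatch with the following postponements.
>
> 1. A coin with alarm time $w$ is **activated** at the start of the first round by which all core jobs with deadlines less than $w$ have been executed. It is not looked at earlier.
> 2. If an unexecuted job with deadline $d$ lies in the scope of an activated level-$q$ coin showing heads, raise its due date to at least $M_qd$.

This is a valid policy. At activation we know all core deadlines up to and including $w$, because we know each arm's next job. These determine all alarms up to time $w$. Dispatch needs due dates only for next jobs, and the plan of an arm is known up to its next job.

The required expectations are computed for each arm by dynamic programming. It suffices to track the round, the state, the number of pulls so far, the number of pulls at the start of the epoch, and the start of the current spell. So the running time is polynomial.

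## 5 Analysis

Fix an arm $i$. Throughout, probability bounds hold conditioned on its plan and label. The quantities $\mu_e,L_A,V_q$ and the centering of $F_e,Y,Z$ remain unconditional. Conditioning changes one term in each sum over arms.

### 5.1 Few Jobs Are Postponed

We first show that a large fluctuation needs a large population able to absorb it.

**Lemma 5.1.** *Let $w$ lie in epoch $e$, let $1\le q\le Q$, and let $A$ be a set of keys. Then, without conditioning,*

1. *$\mu_e\le2k$;*
2. *$\mu_e(A)\le2\big(L_A(w)+V_q(w)+k/M_q\big)$;*
3. *$\operatorname{Var}Y(w)\le3V_q(w)+2k/M_q$.*

**Proof.** In epoch $0$ there are no dense arms and $V_q(w)=\kappa$, so the claims hold. Let $e\ge1$ and write $V=V_q(w)$. Give arm $j$ the weight $h_j(T_e)/T_e$. The expected total weight is $\kappa$, and dense arms weigh at least $1/2$. This proves part 1.

The expected number of $q$-tight arms with a job at $w$ is $\kappa-V$. So the expected number of $q$-tight arms with key outside $A$ is at least $\kappa-V-L_A(w)$. Therefore
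$$\kappa\ge(1-1/M_q)\big(\kappa-V-L_A(w)\big)+\mu_e(A)/2,$$
which gives part 2.

Finally, $Y(w)$ is a centered sum of independent terms in $\{-1,0,1\}$. A term is nonzero only for a non-dense arm with a job at $w$, or for a dense arm without one. The expected number of the first kind is at most $V$, and that of the second kind is at most $\mu_e-(\kappa-V)$. Counting weights again,
$$\kappa\ge\mu_e/2+(1/2-1/M_q)(\kappa-V).$$
Hence $\mu_e-(\kappa-V)\le2V+2k/M_q$, which gives part 3. ∎

We also need a maximal inequality, proved in Appendix B.

**Lemma 5.2.** *Suppose each arm independently produces at most one point (key, epoch). Let $\nu$ be the mean measure of the points. Suppose its total mass is at most $2k$ and each key has mass at most $1$. Let $2\le v\le k$ and $0<a\le v$. The probability that some rectangle $R=I\times[e,\infty)$, with $I$ an interval of keys and $\nu(R)\le v$, contains more than $\nu(R)+a$ points is*
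$$O\big((k/v)^2\big)\exp\big(-a^2/(192v)\big).$$

**Lemma 5.3.** *Let $\delta_q=c_164^q\exp(-2^q/c_1)$ for a suitable absolute constant $c_1$. For $1\le q\le Q+1$:*

1. *A given key $(b,j)$ lies in $\bigcup_{e\ge b}A_{e,q}$ with probability at most $\delta_q$.*
2. *The load alarm of level $q$ rings in a given short epoch with probability at most $2\delta_q$.*
3. *The load alarm of level $Q+1$ rings in a given long epoch with probability at most $2k^{10}\delta_{Q+1}$.*

**Proof.** Each core arm that is dense in epoch $b$ produces the point (its key, last epoch of that spell). For $e\ge b$ and an interval $I$ of keys no later than $(b,j)$, the variable $F_e(I)$ is the centered number of points in $I\times[e,\infty)$. This rectangle has mass at most $\mu_e(I)$. Apply Lemma 5.2 with $v=k/8^q$ and $a=\sqrt k/2^{q+1}$. The extra factor $2$ covers the conditioning on arm $i$. Since $a^2/v=2^q/4$, this proves part 1.

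If $A_{e,q}$ is nonempty, it contains the last key of epoch $e$. By part 1 this has probability at most $\delta_q$. It remains to bound the probability of (2). We may assume $q\ge2$, by making $\delta_1\ge1$.

Put $p=p_{q-1}$ and $z_0=pV_{q-1}(w)+\sqrt k$. Since $k/M_{q-1}\le\sqrt k/p$, Lemma 5.1 gives $\operatorname{Var}Y(w)\le3z_0/p$. Conditioning changes $Y(w)$ by at most $2$. So for $z\ge z_0$, Bernstein's inequality at $z/2$ gives $\Pr[Y(w)>z]\le e^{-pz/32}$. Integrating,
$$\mathbb E\,(Y(w)-z_0)^+\le\frac{32}{p}e^{-p\sqrt k/32}=\frac{32\sqrt k}{4^{q-1}}e^{-4^{q-1}/32}.$$
Sum this over the epoch and apply Markov's inequality. The epoch has length at most $\max\{T_e,1\}$ if it is short, and at most $k^{10}T_e$ if it is long. ∎

**Lemma 5.4.** *Let $J$ be a job of arm $i$ with slack $s$, and suppose no long epoch meets $[s/k,\,k^2(s+1)]$. Averaged over the label of $i$, the probability that $J$ or an earlier job of $i$ is postponed to a date after $s$ is $O(1/\sqrt k)$.*

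**Proof.** Let $d$ be the deadline of $J$. A level-$q$ coin can cause such a postponement only through a job in an epoch $e$ with $T_{e+1}>s/M_q$ and $T_e<d$. In every such epoch, $T_e-h_i(T_e)\le s$.

Only $O(q)$ of these epochs have $T_e\le M_qs$, and all of those are short. In the others the arm is $q$-tight. So the others carry no load coin of level $q$, and they all lie in one spell. Hence only $O(q)$ epochs and $O(q)$ spells can supply the coin. By Lemma 5.3, each of them has a level-$q$ coin with probability at most $2\delta_q$.

The arm is reserve with probability $\beta$, so the total probability is at most
$$\sum_{q\ge1}\beta\pi_q\cdot O(q\delta_q)=O\Big(\frac1{\sqrt k}\Big)\sum_{q\ge1}q\,4^q\delta_q=O\Big(\frac1{\sqrt k}\Big).\qquad∎$$

### 5.2 Enough Jobs Are Postponed

For $w$ in epoch $e$, define
$$\Lambda_q(w)=L_{A_{e,q}}(w)+V_q(w)\cdot\mathbf 1[\text{the load alarm of level }q\text{ rings at }w].$$
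This is the mean load at time $w$ that the alarms of level $q$ concern. The following deterministic inequality shows that it covers the excess of the core.

**Lemma 5.5.** *Suppose the load alarm of level $Q+1$ never rings in epoch $e$. Then for every $y$ in that epoch,*
$$\sum_{w=T_e+1}^{y}Z(w)\le35\sqrt k\,y+17\sum_{q=1}^Qp_q\sum_{w=T_e+1}^y\Lambda_q(w).$$

**Proof.** The hypothesis implies $A_{e,Q+1}=\emptyset$. Assign to each key the largest $q$ such that it lies in $A_{e,q}$, or $0$ if there is none. The keys assigned $q$ form an interval $I_q$, which contains no $(q+1)$-crowded interval.

Each key has mass at most $1$. So $I_q$ can be cut into at most $1+2\mu_e(I_q)M_{q+1}/k$ intervals of mass at most $k/M_{q+1}$. None of them is crowded, hence
$$F_e(I_q)\le\sqrt k/2^{q+1}+8p_q\,\mu_e(I_q).$$
Sum over $q$. For $q=0$ use $\mu_e(I_0)\le2k$. For $q\ge1$ with $I_q\neq\emptyset$, the load alarm of level $q$ rings throughout the epoch, so Lemma 5.1 gives $\mu_e(I_q)\le\mu_e(A_{e,q})\le2\Lambda_q(w)+2k/M_q$. With (1), we obtain for every $w$ in the epoch
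$$F_e\le33\sqrt k+16\sum_{q=1}^Qp_q\Lambda_q(w).\tag{3}$$

Next assign to each time $w\in(T_e,y]$ the largest level ringing at $w$, or $0$ if there is none. At the last time assigned $q$, level $q+1$ does not ring. By (2), the sum of $Y(w)-p_qV_q(w)-\sqrt k$ over the times assigned $q$ is therefore at most $\sqrt k\,y/2^{q+1}$. Summing over $q$,
$$\sum_{w=T_e+1}^yY(w)\le2\sqrt k\,y+\sum_{q=1}^Qp_q\sum_{w=T_e+1}^y\Lambda_q(w).$$
Adding (3) for each $w$ proves the lemma. ∎

We must still show that the postponements take effect before the jobs are executed. A *window* is a maximal run of consecutive epochs of which only the first may be long. It has at most $k$ epochs, and it begins with epoch $0$ or with a long epoch. The next lemma assumes nothing about how the algorithm fared before the window.

**Lemma 5.6.** *Let a window cover the times $(T,T']$. With probability $1-\exp(-k^{\Omega(1)})$, every positive integer $t$ with $k^4T\le t\le T'/\theta^2$ is clear.*

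**Proof.** Choose a grid of $O(k^2)$ integers in $[T,T']$ that contains the endpoints of the window's epochs, such that consecutive points differ by $1$ or have ratio at most $\theta$. We prove, by induction over the positive grid points $x\ge k^4T$, that
$$N^*(x)\le(k-\sqrt k)\,x.\tag{4}$$
This suffices. For $t$ as in the statement there is a grid point in $[\lfloor\theta t\rfloor,\theta^2t]$, and (4) at that point makes $t$ clear, since $(k-\sqrt k)\theta^2<k-1$.

Below, *typically* means with probability $1-\exp(-k^{\Omega(1)})$. We use only $\mathrm{poly}(k)$ typical events, so we may assume that all of them hold. We also use that
$$\sum_{e:\,T_e<x}\min\{x,T_{e+1}\}\le3x.\tag{5}$$

**Step 1: the plans.** Typically the following hold for all integers $y\in[T,T']$.

- (a) $|N(y)-\kappa y|\le k^{0.53}y$ and $N_{\rm res}(y)\le\beta\kappa y+k^{0.4}y$.
- (b) Let $y$ lie in an epoch $e$ of the window. For each $q$, the number of jobs of $q$-loose reserve arms with deadlines in $(T_e,y]$ is within $k^{0.53}y$ of its mean. For each suffix $A$ of keys, the same holds for the dense reserve arms with key in $A$.
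- (c) The load alarm of level $Q+1$ does not ring in the window.

Part (c) follows from Lemma 5.3. Each count in (a) and (b) is a sum over arms of independent variables in $[0,y]$. Its mean is at most $ky$, and at most $k^{0.75}y$ for reserve arms. Bernstein's inequality gives the bounds, with room to spare, for a fixed $y$ and $A$.

The counts are monotone in $y$, so it is enough to check grid points. They are also monotone in $A$, and one key changes the mean by at most $y$. So it is enough to check $O(k)$ suffixes at each grid point.

Now fix plans and labels satisfying (a)–(c). Only the outcomes of the coins remain random. Put
$$S(x)=\sum_{q=1}^Qp_q\sum_{w=T+1}^x\Lambda_q(w).$$
We count separately the jobs with deadline at most $T$, the core jobs in $(T,x]$, and the reserve jobs. The first group has size $N(T)\le2kT\le x$. For the other two use Lemma 5.5, (5) and (a). This gives
$$N(x)\le\kappa x+17S(x)+O(\sqrt k)\,x.\tag{6}$$

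**Step 2: the jobs selected by the coins.** Let $G(x)$ count the jobs with deadline $d\in(T,x]$ that lie in the scope of a coin showing heads whose level $q$ satisfies $M_qd>x$.

A job lies in the scope of at most two coins per level. Their total bias is at most $1$, so the chance of a head is at least half the total bias. By (b) and (5),
$$\mathbb E\,G(x)\ge\sum_{q=1}^Q\frac{\pi_q}{2}\Big(\beta\sum_{w=T+1}^x\Lambda_q(w)-9k^{0.53}x-2N_{\rm res}(x/M_q)\Big).$$
Here $\pi_q\beta/2=17p_q$, and $N_{\rm res}(x/M_q)\le2\beta kx/M_q$ by (a). By (1), the two subtracted terms total $O(\sqrt k)\,x$.

Moreover, $G(x)$ is a sum over arms of independent variables in $[0,x]$, with mean at most $2k^{0.75}x$. So typically, at all the grid points considered,
$$G(x)\ge17S(x)-O(\sqrt k)\,x.\tag{7}$$

Call a job *sunk* if it is executed before the activation of some coin that shows heads and has the job in its scope. Let $X(x)$ count the sunk jobs with deadline at most $x$. A job counted by $G(x)$ that is not sunk is executed with a due date after $x$. Hence
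$$N^*(x)\le N(x)-G(x)+X(x).\tag{8}$$

**Step 3: two more typical events.** Let $y+1>T+1$ be an alarm time in the window. There are $O(kQ)$ such times. Call an arm *touched* if it owns a coin that shows heads and whose scope contains a job with deadline in $(y/k^2,y]$.

An arm has $O(Q\log k)$ coins with such a scope. By (1) and (a), the expected sum of $h_j(y)$ over touched arms $j$ is $O(k^{0.51}\log^2k)\,y$. So typically
$$\sum_{j\text{ touched}}h_j(y)\le k^{0.53}y.\tag{9}$$

For the second event, fix a grid point $x$. List the coins with alarm times in $(T+1,x]$ in order of activation. For a coin $g$, let $\pi(g)$ be its bias and $\xi_g$ the indicator of heads. Let $W_g\le x$ count the jobs in its scope that have deadline at most $x$ and are executed before its activation.

The value $W_g$ is determined before $\xi_g$ is looked at. Also $\mathbb E\,e^{\lambda\xi_g}\le e^{2\lambda\pi(g)}$ for $\lambda\in[0,1]$. So $\exp\big(\sum_g(\xi_g-2\pi(g))W_g/x\big)$ is a supermartingale along the list, and typically
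$$\sum_g\xi_gW_g\le2\pi_Q\sum_gW_g+k^{0.1}x.\tag{10}$$

The rest of the proof is deterministic.

**Step 4: few jobs are sunk.** Assume (4) at the earlier grid points. We show that $X(x)\le\sqrt k\,x$.

First consider coins with alarm time at most $T+1$. If $T=0$, they are activated before round $1$. Suppose $T>0$. In each round after $T$, as long as some core job with deadline at most $T$ remains, a regular server or the spare server executes such a job. So all these jobs are executed by round $T+N(T)\le3kT$. These coins therefore account for at most $3k^2T\le x$ sunk jobs.

Now consider an alarm time $y+1\in(T+1,x]$. A coin whose alarm time lies in a long epoch has the first time of that epoch as its alarm time. So $y\ge k^{10}T$. We claim that
$$\text{at most }k^{0.6}y\text{ jobs with deadlines in }(y,x]\text{ are executed before the activation.}\tag{11}$$

If $\theta^2y\ge x$, then $N(x)-N(y)\le k^{0.6}y$ by (a), and (11) follows.

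Otherwise the induction hypothesis shows that all positive integers in $[k^4T,y]$ are clear. Put $\sigma=\lfloor y/k\rfloor\ge k^4T$. Since $M_Q\le k$, no job of an untouched arm with deadline at most $y$ is postponed beyond $\sigma$. By Lemma 3.2 with $U=y$, all these jobs are executed by round $y+\sigma$.

Core arms are untouched, so the activation occurs by the start of round $y+\sigma+1$. At most $k(y+\sigma)\le ky+y$ jobs are executed before that round. By (a) and (9), at least $\kappa y-2k^{0.53}y$ of them have deadline at most $y$. This leaves at most $(C\sqrt k+1+2k^{0.53})y\le k^{0.6}y$ others, which proves (11).

Group the listed coins by kind, by level, and by the epoch of their alarm time. Coins in one group have the same alarm time and belong to different arms. So (11) and (5) give $\sum_gW_g\le6Qk^{0.6}x$. By (10) and (1),
$$X(x)\le x+O(Qk^{0.36})\,x+k^{0.1}x\le\sqrt k\,x.$$

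Combining this with (6), (7) and (8) gives $N^*(x)\le(\kappa+C_0\sqrt k)\,x$, where $C_0$ is an absolute constant that does not depend on $C$. Taking $C=C_0+1$ proves (4). ∎

### 5.3 Proof of Theorem 2.1

Condition on the plan of arm $i$, and let $J$ be one of its jobs, with slack $s$. The arm is discarded in Phase I with probability $C/\sqrt k$. Suppose it is kept.

On the scale $\log_2t$, the long epochs have length at most $10\log_2k$. They start at the points $\varphi-1+j(k-1+10\log_2k)$ for $j\ge0$. The part of $[s/k,k^2(s+1)]$ above $1$ has length $O(\log k)$ on this scale. So a long epoch meets it with probability $O(\log k/k)$ over the choice of $\varphi$.

Suppose none does. Then one window $(T,T']$ satisfies $k^4T\le s$ and $k^2(s+1)\le T'$. By Lemma 5.6, all positive integers in $[s,(k+1)(2s+1)]$ are clear, except with probability $\exp(-k^{\Omega(1)})$. By Lemma 5.4, no job of the arm up to $J$ is postponed beyond $s$, except with probability $O(1/\sqrt k)$. When both events hold, Lemma 3.2 with $\sigma=s$ shows that $J$ is on time. ∎

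## 6 Concluding Remarks

For arms that rest when idle and are all available from the start, the worst-case cost of enforcing the capacity in every round is $\Theta(1/\sqrt k)$, whatever the horizon. The rounding never looks at the rewards. It therefore preserves, at the same time, the LP solution's value for every arm and for every nonnegative reward function that is nonincreasing in time.

The constant in our proof is very large, and Corollary 3.3 is the more useful bound for moderate $k$. We leave open the sharp constant, the exact dependence on $B$ with release dates, and whether a horizon-free bound holds when each pull uses several resources.

## References

[Ala14] S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43(2), 2014.

[BGJ77] P. Brucker, M. R. Garey and D. S. Johnson. Scheduling equal-length tasks under treelike precedence constraints to minimize maximum lateness. *Math. Oper. Res.* 2(3), 1977.

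[BS20] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science* 66(7), 2020.

[Cai70] R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.

[FM11] V. F. Farias and R. Madan. The irrevocable multiarmed bandit problem. *Oper. Res.* 59(2), 2011.

[GA24] D. Goldsztajn and K. Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751.

[GGY21] N. Gast, B. Gaujal and C. Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

[GKMR11] A. Gupta, R. Krishnaswamy, M. Molinaro and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. *FOCS*, 2011. arXiv:1102.3749.

[GM13] S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

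[Guh26] S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

[HF17] W. Hu and P. Frazier. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

[HKS07] M. Hajiaghayi, R. Kleinberg and T. Sandholm. Automated online mechanism design and prophet inequalities. *AAAI*, 2007.

[HM85] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1), 1985.

[Ma18] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Math. Oper. Res.* 43(3), 2018. arXiv:1306.1149.

[Whi88] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

[WW90] R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27(3), 1990.

## Appendix A. Two Bad Examples

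### A.1 Loss Due to Fluctuations

This example proves the negative part of Theorem 1.1. Take $2k$ arms and $B=k$. Each arm is independently good or bad with equal probability, and its first pull reveals which. A good arm pays $1$ per pull and a bad arm pays nothing. These are Bayesian arms, so they satisfy the martingale property.

The LP can pull $k$ arms in round $1$, the other $k$ in round $2$, and every good arm in each later round. So $\mathsf{LPOpt}\ge k(B-1)$.

If $X$ is the number of good arms, no policy earns more than $B\min\{k,X\}$. Since $X$ is binomial with parameters $2k$ and $1/2$,
$$\mathbb E\min\{k,X\}=k-\frac k2\binom{2k}{k}4^{-k}=k-\Theta(\sqrt k).$$
Hence $\mathsf{Opt}\le(1-\Omega(1/\sqrt k))\,\mathsf{LPOpt}$. ∎

### A.2 Loss Due to Release Dates

This example proves Theorem 1.2. An arm may not be pulled before its release date, either by a policy or by the LP.

**The instance.** Take a complete binary tree of height $D$, with $m=2^{D+1}-1$ nodes. The $j$-th node $v$ in preorder has length $\ell_v=(4k)^{m-j}$. Divide time into one *period* per node, of length $\ell_v$, arranged in postorder. The horizon is $B=\sum_v\ell_v\le(4k)^m$.

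Each leaf has $k$ arms, released at the start of the leaf's period. Such an arm passes through one *stage* for each node $v$ on the path from its leaf to the root. Stage $v$ takes $\ell_v$ pulls. After each stage but the last, the arm dies with probability $1/2$. The only reward is $1$, for the last pull of the root stage.

**The LP.** During period $v$, pull every live arm from the subtree of $v$. The expected number of these arms is $k$. So $\mathsf{LPOpt}\ge k$.

**Real policies.** Consider an arm of leaf $u$. To earn its reward, it can idle for at most $s_u$ rounds after its release, where $s_u$ is the total length of the nodes that follow $u$ in preorder. For every $v$ on its path, $s_u\le\ell_u/(4k-1)\le\ell_v/(3k)$. Call the arm *viable* as long as it has idled for at most $s_u$ rounds.

Each pull of a viable arm is within $s_u$ rounds of the corresponding LP pull. So an arm that finishes stage $v$ while viable makes all $\ell_v$ of these pulls within period $v$, extended by $\ell_v/(3k)$ on each side. This interval has room for fewer than $(k+1)\ell_v$ pulls. Hence at most $k$ arms finish stage $v$ while viable.

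Attach an independent list of fair coins to each node. Let the $j$-th coin decide the survival of the $j$-th viable arm to finish that stage. By induction on height, the reward of any policy is then at most the number of particles at the root in the following process. Each leaf starts with $k$ particles, each particle passes to the parent with probability $1/2$, and each node retains at most $k$ particles.

Let $g=\lceil\log_2(k+1)\rceil$, so that $k<2^g\le2k$. Let $ky_j$ be the expected number of particles at a node of height $jg$. Ignore the limits at the next $g-1$ heights, which can only add particles. Let $S$ be the number that then arrive at a node of height $(j+1)g$. We have $\mathbb E S=ky_j$.

Each of that node's $2^g$ descendants at height $jg$ independently sends it at least one particle with probability at least $y_j/(2k)$. Therefore
$$ky_{j+1}\le\mathbb E\min\{k,S\}\le ky_j-\Pr[S>k]\le ky_j-\Big(\frac{y_j}{2k}\Big)^{k+1}.$$
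Using $(1-z)^{-k}\ge1+kz$, we get $y_{j+1}^{-k}\ge y_j^{-k}+(2k)^{-(k+1)}$. So $y_j\le4k\,j^{-1/k}$.

With $D=jg$ we have $\mathsf{Opt}/\mathsf{LPOpt}\le y_j$. For fixed $k$, $\log\log B=O(j)$, and the theorem follows. ∎

## Appendix B. Proof of Lemma 5.2

The proof combines symmetrization with Cairoli's two-parameter form of Doob's inequality [Cai70].

Cut the keys into $O(k/v)$ consecutive strips, each of mass at most $v$. For each pair of strips, possibly equal, form a region $\Omega$ from the two strips and the largest set of the form
$$(\text{keys strictly between them})\times[e,\infty)$$
that has mass at most $v$. There are $O((k/v)^2)$ regions, each of mass at most $3v$. Every rectangle of mass at most $v$ lies in one of them.

Fix $\Omega$ and discard the points outside it. A rectangle is the difference of two quadrants $\{\text{key}\le\chi\}\times[e,\infty)$. So it suffices to bound the probability that the centered count $\Delta(\chi,e)$ of some quadrant exceeds $a/2$ in absolute value.

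Give the points independent uniform signs, and let $S(\chi,e)$ be the signed count of a quadrant. Symmetrization gives, for either sign and any $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\max_{\chi,e}\pm\Delta(\chi,e)\Big)\le\mathbb E\max_{\chi,e}\exp\big(2\lambda S(\chi,e)\big).$$

Condition on the points, and let $n_\Omega$ be their number. As $\chi$ increases, $\max_e\exp(\lambda S(\chi,e))$ is a submartingale, being a maximum of submartingales. For the last key $\chi$, the process $\exp(\lambda S(\chi,e))$ is a submartingale as $e$ decreases. Two applications of Doob's $L^2$ inequality bound the conditional expectation on the right by
$$16\cosh(2\lambda)^{n_\Omega}\le16\exp(2\lambda^2n_\Omega).$$

The variable $n_\Omega$ is a sum of independent indicators with mean at most $3v$. So for $2\lambda^2\le1$, the expectation of this bound is at most $16\exp(12\lambda^2v)$. Markov's inequality with $\lambda=a/(48v)$ gives
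$$\Pr\Big[\max_{\chi,e}|\Delta(\chi,e)|>a/2\Big]\le32\exp\big(-a^2/(192v)\big).$$
A union bound over the regions completes the proof. ∎
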